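# Non-Expansive Two-Time-Scale Stochastic Approximation under Arbitrary Norms: Sharp Finite-Time Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale stochastic approximation solves two coupled fixed point problems from noisy samples. For a contractive faster map and a non-expansive slower map, Chandak proved a last-iterate mean square residual of $O(k^{-1/4+\epsilon})$ under Euclidean norms and martingale noise. We analyze the same iteration under arbitrary norms and Markovian noise, and find that its rate depends on the geometry of the slower norm. Every norm allows $O(k^{-2/7+\epsilon})$. The rate improves to $O(k^{-2/3+\epsilon})$ for polyhedral norms and for strictly convex norms with no 1-complemented Euclidean plane, and hence for every $\ell_p$ norm with $p\ne2$. It also improves to $O(k^{-2/3+\epsilon})$ in the Euclidean norm when the slower map is a convex gradient step. Lower bounds show that these results give the optimal exponent over polynomial step sizes for every polyhedral or strictly convex norm. In all cases the iterates converge almost surely to a single solution.

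## 1. Introduction

Stochastic approximation (SA) computes fixed points of maps that can only be evaluated with noise. Its two-time-scale form couples two such computations:

$$
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(f(x_k,y_k,Z_k)-x_k+M_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(g(x_k,y_k,Z_k)-y_k+M'_{k+1}\big).
\end{aligned}\tag{1.1}
$$

Here $Z_k$ is a Markov chain, $M_{k+1}$ and $M'_{k+1}$ are martingale differences, and $\beta_k/\alpha_k\to0$. The faster iterate follows an equilibrium $x^*(y_k)$. The slower iterate then performs an inexact Krasnoselskii–Mann (KM) iteration for a reduced map $h$.

Chandak [6, Theorem 2.6] treated maps $h$ that are non-expansive in the Euclidean norm, with no Markov chain. That theorem gives $\mathbb E\|h(y_k)-y_k\|^2=O(k^{-1/4+\epsilon})$ and almost sure convergence to the set of fixed points. Non-Euclidean norms and Markovian noise were left as future directions. Both are needed in reinforcement learning, where Bellman operators are non-expansive in the maximum norm and samples come from one trajectory.

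We treat both extensions, without changing the algorithm and without assuming differentiability. The contributions are the following.

1. For arbitrary norms and Markovian noise, we prove the rate $O(k^{-2/7+\epsilon})$ and almost sure convergence to a point. The theorem contains [6, Theorem 2.6].
2. We prove $O(k^{-2/3+\epsilon})$ for a class of norms that includes every $\ell_p$ norm with $1\le p\le\infty$, $p\neq2$.
3. We prove matching lower bounds. For a polyhedral or strictly convex norm, the optimal exponent is $2/7$ if the space has a 1-complemented Euclidean plane and $2/3$ otherwise.
4. We obtain the exponent $2/3$ for convex gradient steps in the Euclidean norm, and apply the results to minimax optimization and undiscounted Q-learning.

### 1.1 Related Work

Besides [6], the closest work is by Sarkar and Aggarwal [15]. They use a planar rotation to show that slow step sizes of order $k^{-b}$ cannot give a Euclidean rate better than $k^{-(1-b)}$. They attribute the exponent $1/4$ to a tracking lag of order $\beta_k/\alpha_k$. Our bounds respect their lower bound, and pass $1/4$ because the lag is in fact $\beta_k/\alpha_k$ times the residual. They reach the exponents $1/3$ and $1/2$ with modified algorithms that need smooth maps and derivative information. Arbitrary norms and Markovian noise are treated in [7] when both maps are contractions.

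With a single time-scale, stochastic KM iterations in general norms are studied in [3], and with Markovian noise in [2]. In the Euclidean norm their optimal exponent is $1/2$ [17], and adding inertia improves it [18]. We borrow the averaged noise sequence from [3, 6], the Poisson equation method from [1], and the inexact KM estimate from [4]. Comparison with a restarted noiseless trajectory also appears in [17].

Our condition on the norm comes from the qualitative theory of non-expansive maps. Lyubich [14] related 1-complemented Euclidean planes to the spectra of linear contractions. Lemmens and van Gaans [11] combined this with work of Edelstein [9] to show that, in strictly convex spaces without such planes, bounded orbits converge to periodic orbits. We use these ideas and the isometric structure of limit sets [8]. Rates that tolerate errors then come from two devices of regularity theory: Simon's rescaling argument [16] and Campanato's iteration over scales.

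### 1.2 Outline and Notation

Section 2 states the main results and Section 3 outlines the proof. Section 4 treats convex gradients, Section 5 gives applications, and Section 6 concludes. Complete proofs are in the appendices.

The spaces $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$ carry arbitrary norms, both written $\|\cdot\|$. We write $Y=(\mathbb R^{d_2},\|\cdot\|)$ and $\|\xi\|_{L^2}=(\mathbb E\|\xi\|^2)^{1/2}$. The letters $C,c$ denote positive constants that are independent of time and may change between lines.

## 2. Non-Expansive Mappings under Arbitrary Norms

Consider (1.1) with deterministic $x_0\in\mathbb R^{d_1}$ and $y_0\in Y$. Let $Z_k$ be an irreducible Markov chain on a finite set, with transition matrix $P$ and stationary law $\pi$. Put $\bar f(x,y)=\sum_i\pi(i)f(x,y,i)$, and define $\bar g$ in the same way.

**Assumption 2.1.** There is $\mu\in[0,1)$ such that $\|\bar f(x,y)-\bar f(x',y)\|\le\mu\|x-x'\|$ for all $x,x',y$.

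Let $x^*(y)$ be the fixed point of $\bar f(\cdot,y)$. Define the reduced map and its residual by
$$h(y)=\bar g(x^*(y),y),\qquad r(y)=\|h(y)-y\|.$$

**Assumption 2.2.** The map $h$ is non-expansive on $Y$, and its set of fixed points $\mathcal Y^*$ is non-empty.

We fix some $y^*\in\mathcal Y^*$. The next two assumptions reduce to those of [6] when the chain has one state.

**Assumption 2.3.** For all $x,x',y,y',i$,
$$\|f(x,y,i)-f(x',y',i)\|+\|g(x,y,i)-g(x',y',i)\|\le L(\|x-x'\|+\|y-y'\|),$$
and $\|f(x,y,i)\|+\|g(x,y,i)\|\le c_1(1+\|x\|+\|y\|)$.

**Assumption 2.4.** Let $\mathcal F_k=\sigma(Z_i,M_i,M'_i:i\le k)$. Then $\mathbb P(Z_{k+1}=j\mid\mathcal F_k)=P(Z_k,j)$, both $M_{k+1}$ and $M'_{k+1}$ have mean zero given $\mathcal F_k$, and
$$\mathbb E\big[\|M_{k+1}\|^2+\|M'_{k+1}\|^2\mid\mathcal F_k\big]\le c_2(1+\|x_k\|^2+\|y_k\|^2).$$

The step size assumption involves a parameter $\gamma\in[1/2,1)$. It does not include the condition $\beta_k^2\le\alpha_k^3$ of [6].

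**Assumption 2.5.** The step sizes are $\alpha_k=\alpha(k+K_1)^{-a}$ and $\beta_k=\beta(k+K_1)^{-b}$, with $0<\alpha,\beta\le1/2$, $K_1\ge1$ and $1/2<a<b<1$. Moreover,
$$a>2(1-b)\qquad\text{and}\qquad b-a>(1-\gamma)(1-b).\tag{2.1}$$

A norm is *polyhedral* if it is the maximum of finitely many linear functionals. It is *strictly convex* if its unit sphere contains no segment. A *1-complemented Euclidean plane* is a subspace that is isometric to $\ell_2^2$ and is the range of a linear projection of norm one.

**Definition 2.6.** The space $Y$ is *rotation-free* if it is polyhedral, or if it is strictly convex and has no 1-complemented Euclidean plane.

Every $\ell_p^d$ with $p\ne2$ is rotation-free. For $p=1,\infty$ it is polyhedral. For the other values it is strictly convex, and the range of each norm-one projection is isometric to some $\ell_p^m$ [13, Theorem 2.a.4], while $\ell_p^2$ violates the parallelogram law.

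**Theorem 2.7.** *Suppose Assumptions 2.1–2.5 hold, and that either*

*(i) $\gamma=1/2$ and $Y$ is arbitrary, or*

*(ii) $1/2<\gamma<1$ and $Y$ is rotation-free.*

*Put $\nu=\min\{a/2,\ b-a+\gamma(1-b)\}$. Then:*

- *There are $C_1,C_2>0$ such that, for all $k\ge0$,*
$$\mathbb E\|x_k-x^*(y_k)\|^2\le\frac{C_1}{(k+1)^{2\nu}},\qquad \mathbb E\|h(y_k)-y_k\|^2\le\frac{C_2}{(k+1)^{2\gamma(1-b)}}.$$
- *Almost surely, $(x_k,y_k)\to(x^*(y_\infty),y_\infty)$ for a random point $y_\infty\in\mathcal Y^*$.*

The constants depend only on the two normed spaces, the step size parameters, $\gamma,\mu,L,c_1,c_2,P$, and upper bounds for $\|x_0\|,\|y_0\|,\|y^*\|$. In case (ii), the dependence on $Y$ and $\gamma$ comes from a compactness argument and is not explicit.

#### Best Rate and Step Size Choice

In case (i), take $a=4/7$ and $b=5/7+\epsilon$. The mean square residual is then $O(k^{-2/7+\epsilon})$. In case (ii), take $a=2/3$, $b=2/3+\epsilon$ and $\gamma=1-\epsilon$. It is then $O(k^{-2/3+3\epsilon})$. Both choices satisfy (2.1) for all small $\epsilon>0$.

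The step sizes of [6] satisfy $a>1/2$ and $2b\ge3a$. These imply (2.1) with $\gamma=1/2$, and give $2\nu=a$. Thus case (i) recovers all conclusions of [6, Theorem 2.6], without its restrictions on $\beta/\alpha$ and $K_1$.

#### Comparison with Earlier Rates

An exponent $q$ in the table means a mean square residual of $O(k^{-q+\epsilon})$.

| Source | Algorithm | Setting | Noise | Exponent |
|---|---|---|---|---|
| [6] | (1.1) | Euclidean | martingale | $1/4$ |
| [15] | anchored, bias-corrected | Euclidean, smooth maps, derivative samples | martingale | $1/2$ |
| Theorem 2.7(i) | (1.1) | any norm | Markovian | $2/7$ |
| Theorem 2.7(ii) | (1.1) | rotation-free norm | Markovian | $2/3$ |
| Theorem 4.1 | (1.1) | Euclidean, convex gradient | Markovian | $2/3$ |

The different exponents are consistent with the equivalence of norms, because each norm has its own class of non-expansive maps.

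### 2.1 Lower Bounds

Call an instance *normalized* if it satisfies Assumptions 2.1–2.4 with $\mu=0$, $L=4$, $c_1=2$, $c_2=1$, $y^*=0$ and $\|x_0\|,\|y_0\|\le2$, its chain has one state, and its faster space is the Euclidean plane. The constants of Theorem 2.7 are uniform over these instances.

**Theorem 2.8.** *Fix step sizes of the form in Assumption 2.5, allowing any $0<a<b<1$ and dropping (2.1). There is $c>0$ such that the following hold for all large $n$.*

*a) For every $Y\neq\{0\}$, some normalized instance has $\mathbb E\,r(y_n)^2\ge cn^{-2/3}$.*

*b) If $Y$ has a 1-complemented Euclidean plane, some normalized instance has $\mathbb E\,r(y_n)^2\ge cn^{-2/7}$.*

Together, Theorems 2.7 and 2.8 determine the optimal exponent for every polyhedral or strictly convex norm. For $\ell_p^d$ with $d\ge2$, it is $2/7$ at $p=2$ and $2/3$ at every other $p$. As in [15, 17], the hard instance may depend on $n$. The lower bounds concern iteration (1.1), not other algorithms.

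## 3. Proof Outline

A general norm has no inner product with which to cancel the noise, so we first subtract the noise from both iterates. Let
$$\omega_k=f(x_k,y_k,Z_k)-\bar f(x_k,y_k)+M_{k+1},$$
and define $\omega'_k$ in the same way from $g$ and $M'$. Starting from $V_0=0$ and $U_0=0$, set
$$V_{k+1}=(1-\alpha_k)V_k+\alpha_k\omega_k,\qquad U_{k+1}=(1-\beta_k)U_k+\beta_k\omega'_k.$$
Write $n_k=\|V_k\|+\|U_k\|$ and $B_k=\max_{i\le k}(1+\|x_i\|_{L^2}+\|y_i\|_{L^2})$.

**Lemma 3.1.** *Under Assumptions 2.3–2.5, $B_{k+1}\le CB_k$ and $\|n_k\|_{L^2}\le C\sqrt{\alpha_k}\,B_k$. If $\sup_kB_k<\infty$, then $n_k\to0$ almost surely.*

Next define
$$z_k=y_k-U_k,\qquad \delta_k=\|x_k-V_k-x^*(z_k)\|,\qquad e_k=\bar g(x_k,y_k)-h(z_k),$$
and put $\mu'=1-\mu$ and $L_0=L/\mu'$.

**Lemma 3.2.** *Under Assumptions 2.1–2.5, $x^*$ is $L_0$-Lipschitz. On every sample path, $\|e_k\|\le L(\delta_k+n_k)$ and*
$$z_{k+1}=z_k+\beta_k(h(z_k)-z_k+e_k),\tag{3.1}$$
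$$\delta_{k+1}\le(1-\mu'\alpha_k)\delta_k+L\alpha_kn_k+L_0\beta_k\big(r(z_k)+\|e_k\|\big).\tag{3.2}$$

Thus a small residual gives a small tracking error. We also need an estimate in the other direction. Put $\tau_k=\sum_{i<k}\beta_i$. We say that $h$ *has order $\gamma$* if there is $C$ such that every sequence of the form (3.1), with arbitrary errors and steps in $(0,1/2]$, satisfies
$$r(z_k)\le C\left[\frac{\|z_0-y^*\|}{(1+\tau_k)^\gamma}+\sum_{i<k}\frac{\beta_i\big(\|e_i\|+\beta_ir(z_i)\big)}{(1+\tau_k-\tau_{i+1})^\gamma}\right].\tag{3.3}$$

**Lemma 3.3.** *Let $h$ satisfy Assumption 2.2.*

*a) The map $h$ has order $1/2$, with an absolute constant.*

*b) Let $0<\vartheta\le1$. Suppose that, for every $T>0$, every solution of $\dot u=h(u)-u$ on $[0,T]$ satisfies*
$$\|u(t)-u(s)\|\le H\Big(\frac{|t-s|}{T}\Big)^{\vartheta}\operatorname{diam}u([0,T])\quad\text{for }s,t\in[T/2,T].\tag{3.4}$$
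*Then $h$ has every order $\gamma\in(0,\vartheta)$, with a constant depending only on $H,\vartheta,\gamma$.*

Planar rotations by small angles do not satisfy (3.4) with a common $H$, since their trajectories make many turns before they decay. The next lemma says that, for polyhedral or strictly convex norms, this is the only obstruction.

**Lemma 3.4.** *If $Y$ is rotation-free and $0<\vartheta<1$, then (3.4) holds for all non-expansive $h:Y\to Y$, with one constant $H=H(Y,\vartheta)$.*

We prove it by rescaling a sequence of counterexamples. The differential equation is lost in the limit, but the following property survives. A continuous curve $v:I\to Y$ on an interval is *admissible* if, for each $t\ge0$, there is a non-expansive $T_t:Y\to Y$ with
$$T_tv(s)=v(s+t)\quad\text{whenever }s,s+t\in I.$$

**Lemma 3.5.** *Let $Y$ be rotation-free and $0<\vartheta<1$. No admissible curve $v:(-\infty,1]\to Y$ satisfies both $\|v(1)-v(0)\|=1$ and $\|v(t)-v(s)\|\le4|t-s|^\vartheta$ for all $s,t$.*

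Finally, we substitute (3.2) and (3.3) into each other. The strict inequalities in (2.1) leave a spare power of $k$, which yields stability and the rate together.

**Lemma 3.6.** *Suppose Assumptions 2.1–2.5 hold and $h$ has order $\gamma$. Then*
$$B_k\le C,\qquad\|\delta_k+n_k\|_{L^2}\le C(k+1)^{-\nu},\qquad\|r(z_k)\|_{L^2}\le C(k+1)^{-\gamma(1-b)}.$$

## 4. Convex Gradients in the Slower Time-Scale

The structure of $h$ can also exclude rotations. Gradient flows of convex functions satisfy (3.4) with $\vartheta=1$, a form of Brézis's smoothing effect [5].

**Theorem 4.1.** *Suppose Assumptions 2.1–2.5 hold for some $\gamma\in[1/2,1)$. Suppose also that $Y$ is Euclidean and $h(y)=y-\nabla J(y)$ for a differentiable convex function $J$. Then the conclusions of Theorem 2.7 hold. In particular, the step sizes given for case (ii) yield*
$$\mathbb E\|\nabla J(y_k)\|^2=O(k^{-2/3+3\epsilon}).$$
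*The lower bound of Theorem 2.8(a) holds within this class.*

The corresponding exponent in [6, Section 4] is $1/4$.

## 5. Applications

In this section $a=2/3$ and $b=2/3+\epsilon$, with $\epsilon>0$ small.

### 5.1 Minimax Optimization

Let $\Psi(x,y)$ have an $\ell$-Lipschitz gradient in the Euclidean norm. Suppose it is $\rho$-strongly concave in $x$ and convex in $y$, and that $\Phi(y)=\max_x\Psi(x,y)$ has a minimizer. Unconstrained stochastic gradient descent ascent is
$$
\begin{aligned}
x_{k+1}&=x_k+\alpha_k\big(\eta_1\nabla_x\Psi(x_k,y_k)+M_{k+1}\big),\\
y_{k+1}&=y_k+\beta_k\big(-\eta_2\nabla_y\Psi(x_k,y_k)+M'_{k+1}\big).
\end{aligned}
$$

**Corollary 5.1.** *Let $\eta_1=\rho/\ell^2$ and $\eta_2=(\ell+\ell^2/\rho)^{-1}$, and let the noise satisfy Assumption 2.4. Then the iterates converge almost surely to a saddle point, and $\mathbb E\|\nabla\Phi(y_k)\|^2=O(k^{-2/3+3\epsilon})$.*

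### 5.2 Undiscounted Q-Learning with a Target Table

Consider a finite Markov decision process with rewards $R(s,u)$, transitions $p(s'|s,u)$, and continuation factors $\chi(s')\in[0,1]$, which may equal one. Assume that
$$(\mathcal Ty)(s,u)=R(s,u)+\sum_{s'}p(s'|s,u)\chi(s')\max_{u'}y(s',u')$$
has a fixed point. Suppose a stationary policy generates an irreducible chain $(s_k,u_k)$ on all state–action pairs. At time $k$, only the entry $(s_k,u_k)$ of the table $x_k$ changes:
$$
\begin{aligned}
x_{k+1}(s_k,u_k)&=(1-\alpha_k)x_k(s_k,u_k)+\alpha_k\Big(R(s_k,u_k)+\chi(s_{k+1})\max_{u'}y_k(s_{k+1},u')\Big),\\
y_{k+1}&=y_k+\beta_k(x_k-y_k).
\end{aligned}
$$

**Corollary 5.2.** *Both tables converge almost surely to the same fixed point of $\mathcal T$, and $\mathbb E\|\mathcal Ty_k-y_k\|_\infty^2=O(k^{-2/3+3\epsilon})$.*

## 6. Conclusion

The unmodified two-time-scale iteration converges under arbitrary norms and Markovian noise. For polyhedral or strictly convex norms, its optimal exponent over polynomial step sizes is $2/7$ or $2/3$, according to whether a 1-complemented Euclidean plane exists. For other norms without such a plane, our results only place the exponent in $[2/7,2/3]$. We have not obtained explicit constants in Lemma 3.4, and we have not treated the projected variant in [6].

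## Appendix A. Proofs required for Theorem 2.7

Write $\bar b=1-b$, so that $1+\tau_k$ is comparable to $(k+1)^{\bar b}$. The map $y\mapsto h(y)-y$ is 2-Lipschitz, so $r(y)\le2\|y-y^*\|$. For every $p\in\mathcal Y^*$, (3.1) gives
$$\|z_{k+1}-p\|\le\|z_k-p\|+\beta_k\|e_k\|.\tag{A.1}$$
Two elementary summation bounds are collected in Lemma A.1 at the end of this appendix.

### A.1 Proof for Lemma 3.1

Assumptions 2.3 and 2.4, together with $\beta_k\le C\alpha_k$, give
$$\|x_{k+1}-x_k\|_{L^2}+\|y_{k+1}-y_k\|_{L^2}\le C\alpha_kB_k.\tag{A.2}$$
Hence $B_{k+1}\le CB_k$. We now treat $V_k$, writing $\eta_k=\alpha_k$. The same argument applies to $U_k$ with $\eta_k=\beta_k$ and with $g,M'$ in place of $f,M$.

**Decomposition.** By irreducibility, $G=(I-P+\mathbf 1\pi)^{-1}$ exists, and $(I-P)G=I-\mathbf 1\pi$. Set
$$W(x,y,i)=\sum_jG(i,j)f(x,y,j).$$
This function is Lipschitz, grows at most linearly, and solves $W-PW=f-\bar f$. Let $W_k=W(x_k,y_k,Z_k)$ and $W_k^+=W(x_k,y_k,Z_{k+1})$. Then
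$$\omega_k=N_{k+1}+W_k-W_k^+,\qquad N_{k+1}=M_{k+1}+W_k^+-\mathbb E[W_k^+\mid\mathcal F_k].$$
The $N_{k+1}$ are martingale differences with $\|N_{k+1}\|_{L^2}\le CB_k$. The sequence $\hat V_k=V_k+\eta_kW_k$ satisfies
$$\hat V_{k+1}=(1-\eta_k)\hat V_k+\eta_kN_{k+1}+R_k,\tag{A.3}$$
where
$$R_k=\eta_k^2W_k+(\eta_{k+1}-\eta_k)W_{k+1}+\eta_k(W_{k+1}-W_k^+).$$
By (A.2) and $|\eta_{k+1}-\eta_k|\le C\eta_k/(k+1)$, we have $\|R_k\|_{L^2}\le C\eta_k\alpha_kB_k$.

**Mean square bound.** Write $\hat V_k=V'_k+V''_k$, where $V'_0=0$ and $V'_{k+1}=(1-\eta_k)V'_k+\eta_kN_{k+1}$. Let $|\cdot|$ be the Euclidean norm, which is equivalent to $\|\cdot\|$. For $i<k$,
$$\mathbb E|V'_{i+1}|^2\le(1-\eta_i)\mathbb E|V'_i|^2+C\eta_i\alpha_iB_k^2,$$
$$\|V''_{i+1}\|_{L^2}\le(1-\eta_i)\|V''_i\|_{L^2}+C\eta_i\alpha_iB_k.$$
Lemma A.1(a) gives $\|V'_k\|_{L^2}\le C\sqrt{\alpha_k}B_k$ and $\|V''_k\|_{L^2}\le C\alpha_kB_k$. Since $\|\eta_kW_k\|_{L^2}\le C\alpha_kB_k$, the claimed bound follows.

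**Almost sure convergence.** Suppose $\sup_kB_k<\infty$. Since $\sum\alpha_k^2<\infty$, the martingale $\sum\eta_kN_{k+1}$ is bounded in $L^2$, and both $\sum\|R_k\|$ and $\sum\|\eta_kW_k\|^2$ have finite means. So, almost surely, $\sum(\eta_kN_{k+1}+R_k)$ converges and $\eta_kW_k\to0$. With $\Pi_k=\prod_{i<k}(1-\eta_i)\downarrow0$, (A.3) reads
$$\hat V_k=\Pi_k\hat V_0+\Pi_k\sum_{i<k}\Pi_{i+1}^{-1}(\eta_iN_{i+1}+R_i).$$
Kronecker's lemma gives $\hat V_k\to0$, and hence $V_k\to0$. ∎

### A.2 Proof for Lemma 3.2

The fixed point equation gives
$$\|x^*(y)-x^*(y')\|\le\mu\|x^*(y)-x^*(y')\|+L\|y-y'\|,$$
so $x^*$ is $L_0$-Lipschitz. In the same way, $\|x^*(0)\|\le c_1/\mu'$. Assumption 2.3 gives the bound on $e_k$.

Subtracting the recursions for $U_k$ and $V_k$ from (1.1) gives (3.1) and
$$x_{k+1}-V_{k+1}=(1-\alpha_k)(x_k-V_k)+\alpha_k\bar f(x_k,y_k).$$
Comparing with $\bar f(x_k-V_k,z_k)$ shows that $\|\bar f(x_k,y_k)-x^*(z_k)\|\le Ln_k+\mu\delta_k$. Therefore
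$$\|x_{k+1}-V_{k+1}-x^*(z_k)\|\le(1-\mu'\alpha_k)\delta_k+L\alpha_kn_k.$$
Adding $\|x^*(z_{k+1})-x^*(z_k)\|\le L_0\beta_k(r(z_k)+\|e_k\|)$ proves (3.2). ∎

### A.3 Proof for Lemma 3.3

**Part a).** We use [4, Theorem 1.1 and Proposition 2.6(b), arXiv numbering], which hold in every Banach space. Put
$$\hat\tau_k=\sum_{i<k}\beta_i(1-\beta_i),\qquad\sigma(t)=\min\{1,(\pi t)^{-1/2}\},\qquad\kappa=2\|z_0-y^*\|+\sum_{i\ge0}\beta_i\|e_i\|,$$
where $\pi$ here is the numerical constant. Those results state that, if $\kappa<\infty$, a sequence (3.1) satisfies
$$r(z_k)\le\kappa\,\sigma(\hat\tau_k)+2\sum_{i<k}\beta_i\|e_i\|\sigma(\hat\tau_k-\hat\tau_{i+1})+2\|e_k\|.$$
For a fixed $k$ we may set $e_i=0$ for $i\ge k$, since this does not change $z_k$. Now use $\beta_i(1-\beta_i)\ge\beta_i/2$, the monotonicity of $\sigma$, and $\sigma(t/2)\le2(1+t)^{-1/2}$. This gives (3.3) with $\gamma=1/2$.

**A comparison estimate.** Let $z$ be a Lipschitz curve with $\dot z=h(z)-z+\varepsilon$ almost everywhere, and let $\dot u=h(u)-u$. Then, for $t\ge t_0$,
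$$\|z(t)-u(t)\|\le\|z(t_0)-u(t_0)\|+\int_{t_0}^t\|\varepsilon\|.\tag{A.4}$$
Indeed, put $\phi=\|z-u\|$. Variation of constants gives
$$\phi(t)\le\bar\phi(t):=e^{t_0-t}\phi(t_0)+\int_{t_0}^te^{s-t}\big(\phi(s)+\|\varepsilon(s)\|\big)ds,$$
and $\bar\phi'=\phi-\bar\phi+\|\varepsilon\|\le\|\varepsilon\|$. In particular, the flow maps of $\dot u=h(u)-u$ are non-expansive.

**Part b).** Let $T=\tau_k$, and interpolate linearly with $z(\tau_i)=z_i$. On $(\tau_i,\tau_{i+1})$, the defect $\varepsilon=\dot z-h(z)+z$ satisfies
$$\|\varepsilon\|\le\|e_i\|+2\|z_{i+1}-z_i\|\le2\big(\|e_i\|+\beta_ir(z_i)\big).$$
So $S=\int_0^T(1+T-s)^{-\gamma}\|\varepsilon(s)\|\,ds$ is at most twice the sum in (3.3). For $0\le t\le T$, define
$$D(t)=\operatorname{diam}z([T-t,T]),\qquad \mathcal E(t)=\int_{T-t}^T\|\varepsilon\|\le(1+t)^\gamma S.$$
By (A.4) with $u\equiv y^*$, the curve stays within $\|z_0-y^*\|+\mathcal E(T)$ of $y^*$. This proves (3.3) when $T<1$. For $T\ge1$, it gives
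$$T^{-\gamma}D(T)\le2T^{-\gamma}\|z_0-y^*\|+4S.\tag{A.5}$$

Choose $\lambda\in(0,1/2]$ with $H\lambda^\vartheta\le\lambda^\gamma/2$. For $1\le t\le T$, let $u$ be the exact solution that starts from $z(T-t)$ at time $T-t$. By (A.4), it stays within $\mathcal E(t)$ of $z$ until time $T$. Applying (3.4) to $u$ yields
$$D(\lambda t)\le\tfrac12\lambda^\gamma\big(D(t)+2\mathcal E(t)\big)+2\mathcal E(t).$$
Since $\mathcal E(t)\le2t^\gamma S$,
$$(\lambda t)^{-\gamma}D(\lambda t)\le\tfrac12t^{-\gamma}D(t)+6\lambda^{-\gamma}S.$$
Iterate from $T$ down to the scale $\lambda^jT\in[1,1/\lambda)$. With (A.5) and the monotonicity of $D$, this gives
$$D(1)\le C\big(T^{-\gamma}\|z_0-y^*\|+S\big).$$

Finally, $z(T)-z(T-1)=\int_{T-1}^T(h(z)-z+\varepsilon)$. On this interval, $h(z)-z$ differs from its final value by at most $2D(1)$. Hence $r(z_k)\le3D(1)+\mathcal E(1)$, which proves (3.3). ∎

### A.4 Proof for Lemma 3.4

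By (A.4), solutions of $\dot u=h(u)-u$ are admissible. Admissibility is preserved by translations and positive dilations of time and of space.

It is also preserved by locally uniform limits, including limits on expanding intervals. For fixed $t$, the associated maps $T_t$ are 1-Lipschitz and send a convergent sequence of points to a convergent sequence. By Arzelà–Ascoli, a subsequence converges locally uniformly, and its limit shifts the limiting curve.

Rescale any non-constant solution to an admissible Lipschitz curve $u$ on $[0,1]$ of diameter one. The quantity
$$N(u)=\sup_{0<s<t\le1}\Big(\frac{s}{t-s}\Big)^\vartheta\|u(t)-u(s)\|$$
is finite. A uniform bound $N(u)\le N_0$ would give (3.4) with $H=2N_0$.

Suppose instead that $N(u_n)\to\infty$, where the map $h$ may vary with $n$. Choose $s_n<t_n$ such that, with $\ell_n=t_n-s_n$ and $\rho_n=\|u_n(t_n)-u_n(s_n)\|$,
$$(s_n/\ell_n)^\vartheta\rho_n\ge N(u_n)/2.$$
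Since $\rho_n\le1$, we have $s_n/\ell_n\to\infty$. Define
$$v_n(t)=\frac{u_n(s_n+\ell_nt)-u_n(s_n)}{\rho_n},\qquad -\frac{s_n}{2\ell_n}\le t\le1.$$
These curves are admissible, with $v_n(0)=0$ and $\|v_n(1)\|=1$. They only use times at least $s_n/2$, so
$$\|v_n(t)-v_n(s)\|\le\frac{N(u_n)}{\rho_n}\Big(\frac{2\ell_n|t-s|}{s_n}\Big)^\vartheta\le4|t-s|^\vartheta.$$
A subsequence converges locally uniformly on $(-\infty,1]$. Its limit contradicts Lemma 3.5. ∎

### A.5 Proof for Lemma 3.5

Suppose that such a curve $v$ exists.

**Step 1: a curve on which shifts are isometries.** For $\ell\ge0$, admissibility makes $\|v(t+\ell)-v(t)\|$ non-increasing in $t$. Let $\psi(\ell)$ be its limit as $t\to-\infty$. Then
$$\psi(1)\ge1,\qquad\psi(\ell)\le4\ell^\vartheta.\tag{A.6}$$
Let $\Omega$ be the set of admissible curves $w:\mathbb R\to Y$ with $w(0)=0$ and
$$\|w(t)-w(s)\|=\psi(|t-s|)\quad\text{for all }s,t.$$
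It contains every limit point of $v(\cdot-n)-v(-n)$. By Arzelà–Ascoli, it is non-empty and compact under locally uniform convergence.

The map $w\mapsto w(1+\cdot)-w(1)$ is continuous from $\Omega$ to itself. A continuous self-map of a compact metric space has a recurrent point (Birkhoff's theorem). So there are $w\in\Omega$ and integers $m_j\to\infty$ with
$$w(m_j+\cdot)-w(m_j)\to w.\tag{A.7}$$
Note that $\psi(\ell)=\|w(\ell)\|$ is continuous.

**Step 2: polyhedral norms.** Fix $\vartheta'\in(\vartheta,1)$. By (A.6), the function $\psi(\ell)-\ell^{\vartheta'}/2$ attains its maximum over $[0,\infty)$ at some $\ell_0>0$. Strict concavity of $\ell^{\vartheta'}$ then gives
$$\psi(\ell_0+t)+\psi(\ell_0-t)<2\psi(\ell_0)\qquad(0<t<\ell_0).\tag{A.8}$$
The norm is a maximum of finitely many linear functionals. So one of them, $\varphi$, satisfies $\varphi(w(t_j+\ell_0)-w(t_j))=\psi(\ell_0)$ at two times $0\le t_1<t_2<\ell_0$. Add these two identities and regroup. With $t=t_2-t_1$,
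$$
\begin{aligned}
2\psi(\ell_0)&=\varphi\big(w(t_2+\ell_0)-w(t_1)\big)+\varphi\big(w(t_1+\ell_0)-w(t_2)\big)\\
&\le\psi(\ell_0+t)+\psi(\ell_0-t).
\end{aligned}
$$
This contradicts (A.8).

From now on $Y$ is strictly convex, and we construct a 1-complemented Euclidean plane.

**Step 3: linear isometries on a subspace.** For $t<0$ and large $j$, consider the non-expansive map $T_{m_j+t}(\cdot)-w(m_j)$. It sends $w(s)$ to $w(m_j+s+t)-w(m_j)$. By (A.7), a subsequential limit sends $w(s)$ to $w(s+t)$ for all $s$. Thus non-expansive maps $T_t$ that shift $w$ exist for every real $t$.

By strict convexity, $(1-\lambda)p+\lambda q$ is the only point within $\lambda\|p-q\|$ of $p$ and within $(1-\lambda)\|p-q\|$ of $q$. Consequently, a non-expansive map that preserves the distance between $p$ and $q$ is affine on $[p,q]$. In particular, fixed point sets of non-expansive maps are convex.

The map $T_{-t}T_t$ fixes $w(\mathbb R)$ pointwise, and therefore fixes $K=\operatorname{conv}w(\mathbb R)$ pointwise. So $T_t$ preserves all distances in $K$, and it is affine on $K$. The set $K$ contains $0$ and has interior in $E=\operatorname{span}K$. Hence $T_tp=w(t)+\Lambda_tp$ on $K$, where $\Lambda_t$ is a linear isometry defined on $E$ with
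$$\Lambda_tw(s)=w(s+t)-w(t).$$
This identity shows that $\Lambda_tE\subset E$, that $\Lambda_t\Lambda_{t'}=\Lambda_{t+t'}$, and that $\Lambda_t$ is continuous in $t$.

If every $\Lambda_t$ were the identity, then $w(n)=nw(1)$, contrary to (A.6). So $(\Lambda_t)$ is a non-trivial bounded one-parameter group. Its generator therefore has an eigenvalue $\mathrm i\omega$ with real $\omega\ne0$. Fix $t$ such that $e^{\mathrm i\omega t}$ is not a root of unity.

**Step 4: extension to $Y$.** We average derivatives, in the manner of Lindenstrauss [12]. Choose a basis $v_1,\dots,v_m$ of $E$ and a point $p_0$ such that $p_0+\sum_j[0,1]v_j\subset K$. Let $T^\varepsilon$ be a mollification of $T_t$. It is smooth and non-expansive, and it tends to $T_t$ uniformly as $\varepsilon\to0$. The linear map
$$A_\varepsilon=\int_{[0,1]^m}DT^\varepsilon\Big(p_0+\sum_j\lambda_jv_j\Big)d\lambda$$
has norm at most one on $Y$.

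Integrating first in $\lambda_j$ expresses $A_\varepsilon v_j$ as an average of $T^\varepsilon(p+v_j)-T^\varepsilon(p)$ with $p,p+v_j\in K$. Thus $A_\varepsilon v_j\to\Lambda_tv_j$. Any limit point $A$ satisfies $\|A\|\le1$ and $A|_E=\Lambda_t$. It therefore has an eigenvalue of modulus one that is not a root of unity.

**Step 5: a Euclidean plane.** The remaining implication is due to Lyubich [14], and we include a proof. The powers of $A$ are bounded. Hence $Y=Y_0\oplus Y_1$, where $A^n\to0$ on $Y_0$, and $A|_{Y_1}$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one.

The limit points of $(A^n)$ have norm at most one and vanish on $Y_0$. On $Y_1$ they form an infinite closed subgroup of a torus. Such a group contains a circle subgroup $(R_\phi)_{\phi\in\mathbb R/2\pi\mathbb Z}$. The eigenvalues of $R_\phi$ on $Y_1$ are $e^{\mathrm il\phi}$ for certain integers $l$. Let $q\ge1$ be the largest $|l|$, and put
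$$Q=\frac1{2q}\sum_{j=0}^{2q-1}(-1)^jR_{\pi j/q}.$$
Then $\|Q\|\le1$. Summing the geometric series shows that $Q$ is the identity on the frequencies $l=\pm q$, and that it vanishes on the other frequencies and on $Y_0$. So $Q$ is a projection.

On $QY$ we have $R_{\phi/q}=(\cos\phi)I+(\sin\phi)\mathsf J$, with $\mathsf J^2=-I$. These maps are isometries, because they and their inverses have norm at most one. Thus $\mathsf J$ makes $QY$ a complex normed space. The complex Hahn–Banach theorem gives a norm-one projection of $QY$ onto a complex line, and a complex line is a Euclidean plane. Composing with $Q$ shows that this plane is 1-complemented in $Y$, a contradiction. ∎

### A.6 Proof for Lemma 3.6

Condition (2.1) says that $\nu>\bar b$. Fix $\nu'\in(\bar b,\nu)$ and put
$$\Theta_k=1+\max_{i\le k}(i+1)^{\nu'}\|\delta_i+n_i\|_{L^2}.$$
Lemmas 3.1 and 3.2 give $\|\delta_k+n_k\|_{L^2}\le CB_k\le C^{k+1}$. So each $\Theta_k$ is bounded in terms of $k$ and the data.

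**Bound on the iterates.** For $i\le k$, we have $\|e_i\|_{L^2}\le L\Theta_k(i+1)^{-\nu'}$. Since $b+\nu'>1$, (A.1) gives $\|z_i-y^*\|_{L^2}\le C\Theta_k$. Also
$$\|y_i\|\le\|z_i\|+n_i,\qquad\|x_i\|\le\delta_i+n_i+\|x^*(0)\|+L_0\|z_i\|.$$
Hence $B_k\le C\Theta_k$. Lemma 3.1 then gives
$$\|n_k\|_{L^2}\le C\Theta_k(k+1)^{-a/2}.\tag{A.9}$$

**Bound on the residual.** We have $r(z_i)\le2\|z_i-y^*\|$ and $\nu'<b$. So, for $i\le k$, the $L^2$ norm of $\|e_i\|+\beta_ir(z_i)$ is at most $C\Theta_k(i+1)^{-\nu'}$. Apply Minkowski's inequality to (3.3) and use Lemma A.1(b):
$$\|r(z_k)\|_{L^2}\le C\Theta_k(k+1)^{-\gamma\bar b}.\tag{A.10}$$

**Bound on the tracking error.** Insert these estimates in (3.2). Since $\nu'>\gamma\bar b$, we obtain for $i<k$
$$\|\delta_{i+1}\|_{L^2}\le(1-\mu'\alpha_i)\|\delta_i\|_{L^2}+C\Theta_k\alpha_i\big[(i+1)^{-a/2}+(i+1)^{-(b-a)-\gamma\bar b}\big].$$
Lemma A.1(a) and (A.9) give a constant $C_*$, independent of $k$, such that
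$$\|\delta_k+n_k\|_{L^2}\le C_*\Theta_k(k+1)^{-\nu}.\tag{A.11}$$

**Boundedness of $\Theta_k$.** Choose $k_0$ with $C_*(k_0+1)^{\nu'-\nu}\le1/2$. For $k\ge k_0$, (A.11) implies $\Theta_k\le\max\{\Theta_{k_0},1+\Theta_k/2\}$. Thus $\Theta_k\le\max\{\Theta_{k_0},2\}$. Substituting in $B_k\le C\Theta_k$, (A.10) and (A.11) completes the proof. ∎

### A.7 Proof for Theorem 2.7

In case (i), $h$ has order $\gamma$ by Lemma 3.3(a). In case (ii), it has order $\gamma$ by Lemmas 3.4 and 3.3(b), with any $\vartheta\in(\gamma,1)$. The rest of the proof uses only this fact and Assumptions 2.1–2.5.

**Mean square bounds.** We have
$$\|x_k-x^*(y_k)\|\le\delta_k+(1+L_0)n_k,\qquad r(y_k)\le r(z_k)+2n_k.$$
Since $\nu>\gamma\bar b$, Lemma 3.6 gives both bounds.

**Almost sure convergence.** By Lemma 3.6, the series $\sum_i\beta_i(\|e_i\|+\beta_ir(z_i))$ has finite mean, because $b+\nu>1$ and $2b>1$. By Lemma 3.1, $n_k\to0$ almost surely. Fix a sample path on which the series converges and $n_k\to0$.

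Dominated convergence in (3.3) gives $r(z_k)\to0$. By (A.1), the sequence $(z_k)$ is bounded, so it has a cluster point $y_\infty\in\mathcal Y^*$. For $k\ge j$, (A.1) gives
$$\|z_k-y_\infty\|\le\|z_j-y_\infty\|+\sum_{i\ge j}\beta_i\|e_i\|.$$
Hence $z_k\to y_\infty$, and so $y_k\to y_\infty$.

For large $k$ we have $LL_0\beta_k\le\mu'\alpha_k/2$. Then (3.2) gives $\delta_{k+1}\le(1-\mu'\alpha_k/2)\delta_k+o(\alpha_k)$. Since $\sum\alpha_k=\infty$, it follows that $\delta_k\to0$. Therefore $x_k\to x^*(y_\infty)$. ∎

### A.8 A Technical Lemma

**Lemma A.1.** *a) Let $\eta_k$ be $\alpha_k$ or $\beta_k$, and let $0<\kappa\le1$ and $q,A\ge0$. Suppose non-negative numbers satisfy $u_{i+1}\le(1-\kappa\eta_i)u_i+A\eta_i(i+1)^{-q}$ for $i<k$. Then $u_k\le C(u_0+A)(k+1)^{-q}$, with $C$ independent of $k$, $u_0$ and $A$.*

*b) If $q>\bar b$ and $0<\gamma<1$, then*
$$\sum_{i<k}\frac{\beta_i(i+1)^{-q}}{(1+\tau_k-\tau_{i+1})^\gamma}\le C(k+1)^{-\gamma\bar b}.$$

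*Proof.* a) Unroll the recursion. The weights $\kappa\eta_i\prod_{i<j<k}(1-\kappa\eta_j)$ sum to at most one, so the indices $i\ge k/2$ contribute at most $CA(k+1)^{-q}$. The other weights and the coefficient of $u_0$ sum to $\prod_{k/2\le j<k}(1-\kappa\eta_j)$. This is at most $Ce^{-ck^{\bar b}}\le C(k+1)^{-q}$.

b) For $i<k/2$, we have $1+\tau_k-\tau_{i+1}\ge c(k+1)^{\bar b}$, and the series $\sum_i\beta_i(i+1)^{-q}$ converges. The remaining terms sum to at most
$$C(k+1)^{-q}\int_0^{\tau_k}(\tau_k-t)^{-\gamma}dt\le C(k+1)^{-q+(1-\gamma)\bar b}\le C(k+1)^{-\gamma\bar b}.\qquad∎$$

## Appendix B. Proofs from Section 5: Applications

**Proof for Corollary 5.1.** The map $f=x+\eta_1\nabla_x\Psi$ is a contraction in $x$ with factor $\sqrt{1-\rho^2/\ell^2}$. Its fixed point $x^*(y)$ maximizes $\Psi(\cdot,y)$ and is $(\ell/\rho)$-Lipschitz. The function $\Phi$ is convex, and Danskin's theorem gives $\nabla\Phi(y)=\nabla_y\Psi(x^*(y),y)$. This gradient is $(1/\eta_2)$-Lipschitz, so $h(y)=y-\eta_2\nabla\Phi(y)$ is non-expansive. Apply Theorem 4.1 with $\gamma=1-\epsilon$. Both partial gradients vanish at the limit, which is therefore a saddle point. ∎

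**Proof for Corollary 5.2.** Take $Z_k=(s_k,u_k,s_{k+1})$, which is an irreducible chain on the transitions of positive probability. Use the maximum norm on both spaces. The updates have the form (1.1) with Lipschitz maps, $M=M'=0$ and $g(x,y,i)=x$. If $\pi_0$ is the stationary law of $(s_k,u_k)$, then
$$\bar f(x,y)=x+\operatorname{diag}(\pi_0)(\mathcal Ty-x).$$
This is a contraction in $x$ with factor $1-\min\pi_0$. Thus $x^*(y)=\mathcal Ty$ and $h=\mathcal T$, which is non-expansive. Apply Theorem 2.7(ii) with $\gamma=1-\epsilon$. ∎

## Appendix C. Proof for Theorem 2.8

Let $Q$ be a norm-one projection of $Y$ onto a subspace $E$. An instance on $E$ extends to $Y$ through $f(x,Qy)$ and $g(x,Qy)$, with the same constants and the same iterates. Every line is 1-complemented, by the Hahn–Banach theorem. So it suffices to work on $\mathbb R$ for part a) and on $\mathbb C$ for part b). Take $n$ large enough that $\tau_n\ge1$.

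Both parts use one fact about averages of random signs. Let $\xi_0=1$ and $\xi_{k+1}=(1-\eta_k)\xi_k+\eta_k\varsigma_{k+1}$, where the $\varsigma_k$ are independent uniform signs and $\eta_k$ is $\alpha_k$ or $\beta_k$. Then
$$|\xi_k|\le1,\qquad\mathbb E\xi_k^2\ge\eta_k/2,\qquad\mathbb E|\xi_k|\ge c\sqrt{\eta_k}.\tag{C.1}$$
The second bound follows by induction from $(1-\eta_k)^2\eta_k/2+\eta_k^2\ge\eta_{k+1}/2$. The third is Khintchine's inequality. It applies because multiplying the constant term of $\xi_k$ by an independent sign does not change the law of $|\xi_k|$.

**Part a).** Set $f=0$, $M=0$, $x_0=0$ and $y_0=1$.

First take $g=(1-1/\tau_n)y$ and $M'=0$. Then $y_n=\prod_{k<n}(1-\beta_k/\tau_n)\ge e^{-2}$, so $r(y_n)^2\ge cn^{-2\bar b}$.

Next take $g=0$, and let $M'$ consist of independent signs. Then (C.1) gives $\mathbb E\,r(y_n)^2\ge cn^{-b}$. Since $\min\{2\bar b,b\}\le2/3$, one of the two instances proves the claim.

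**Part b).** We start from a slow rotation, as in [15], and add a term that turns tracking error into outward drift. The role of non-differentiable maps in creating such a bias is discussed in [10]. Put $\theta=\tau_n^{-1/2}$, $y_0=2$, $M'=0$ and
$$g(x,y)=e^{\mathrm i\theta}y+\min\{1,|x-x^*(y)|\}\frac{y}{\max\{1,|y|\}}.$$
We will take $f(x,y)=x^*(y)$ equal to $0$ or to $y$. Both choices give normalized instances with $h(y)=e^{\mathrm i\theta}y$.

Write $q_k=\min\{1,|x_k-x^*(y_k)|\}$. Then
$$y_{k+1}=(1+\zeta_k)y_k,\qquad\zeta_k=\beta_k\Big(e^{\mathrm i\theta}-1+\frac{q_k}{\max\{1,|y_k|\}}\Big).$$
Taking real parts gives $|1+\zeta_k|\ge1-\beta_k\theta^2/2+\beta_kq_k/\max\{1,|y_k|\}$. Since $\sum_{k<n}\beta_k\theta^2/2=1/2$, any product of the factors $1-\beta_k\theta^2/2$ over distinct $k<n$ is at least $1/2$. Hence $|y_k|\ge|y_j|/2$ for $j\le k\le n$, and in particular $|y_k|\ge1$. It follows that $|y_{k+1}|\ge(1-\beta_k\theta^2/2)|y_k|+\beta_kq_k$. Using $|e^{\mathrm i\theta}-1|\ge\theta/2$, we get
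$$r(y_n)\ge\frac\theta2\Big(1+\frac12\sum_{k<n}\beta_kq_k\Big).\tag{C.2}$$

*Noise in the faster iterate.* Take $f=0$ and $x_0=1$, and let $M$ consist of independent signs. By (C.1), $\mathbb Eq_k\ge c\sqrt{\alpha_n}$ for $k<n$. Then (C.2) and Jensen's inequality give
$$\mathbb E\,r(y_n)^2\ge c\big(\tau_n^{-1}+\tau_n\alpha_n\big).\tag{C.3}$$

*Lag in the faster iterate.* Take $f(x,y)=y$, $x_0=2$ and $M=0$, and put $p_k=1-x_k/y_k$. The point $x_k$ is a convex combination of $y_0,\dots,y_k$. So, for $k\le n$, we have $|p_k|\le3$ and $q_k\ge|p_k|/3$. The faster update reads $(1-p_{k+1})(1+\zeta_k)=1-p_k+\alpha_kp_k$, that is,
$$\zeta_k=p_{k+1}-p_k+\alpha_kp_k+\zeta_kp_{k+1}.$$
Choose $m$, independent of $n$, such that $|\zeta_k|\le3\beta_k\le\alpha_{k+1}$ for $k\ge m$. Sum the imaginary parts over $m\le k\le n-2$:
$$(\tau_{n-1}-\tau_m)\sin\theta\le6+2\sum_{k<n}\alpha_k|p_k|.$$
For large $n$, the left side is at least $\sqrt{\tau_n}/2$. Hence $\sum_{k<n}\alpha_kq_k\ge c\sqrt{\tau_n}$. Since $\beta_k/\alpha_k$ decreases, (C.2) gives
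$$r(y_n)^2\ge c(\beta_n/\alpha_n)^2.\tag{C.4}$$

The decay exponents in (C.3) and (C.4) are $\bar b$, $a-\bar b$ and $2(b-a)$. Their average with weights $4/7$, $2/7$ and $1/7$ equals $2/7$. So at least one of them is at most $2/7$. ∎

## Appendix D. Proof for Theorem 4.1

Let $\dot u=-\nabla J(u)$ on $[0,T]$. The flow maps are non-expansive, so $\|\dot u\|$ is non-increasing. For $s\le t$, convexity gives
$$\frac{d}{ds}\frac12\|u(s)-u(t)\|^2\le J(u(t))-J(u(s))=-\int_s^t\|\dot u\|^2\le-(t-s)\|\dot u(t)\|^2.$$
Integrating over $s\in[0,t]$ yields $t\|\dot u(t)\|\le\|u(t)-u(0)\|$. Thus (3.4) holds with $\vartheta=1$ and $H=2$. By Lemma 3.3(b), $h$ has order $\gamma$, and the argument of Section A.7 applies.

For the lower bound, the two instances in Theorem 2.8(a) have $h(y)=\lambda Qy$, where $0\le\lambda\le1$ and $Q$ is an orthogonal projection. They correspond to the convex function $J(y)=\frac12\langle y,(I-\lambda Q)y\rangle$. ∎
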